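\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\Span}{\mathrm{span}}
\newcommand{\CG}{{\tt CG}}
\newcommand{\cCG}{{\tt cCG}}
\newcommand{\lcCG}{{\tt lcCG}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A trade-off between barriers, memory and delay for cooperative conjugate gradient methods in exact arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cooperative conjugate gradient (cCG) method of Bhaya, Bliman, Niedu and Pazos lets $p$ agents solve a generic positive definite system of size $n=kp$ in $k$ rounds of matrix-vector products. It stores a few vectors per agent and communicates in every round. This paper asks how much of that communication can be removed. The methods considered work in exact arithmetic, start from the $p$ initial residuals, and handle vectors only through products with the matrix, linear combinations and inner products. For $p\ge2$, such a method with $k+d$ rounds, $r$ barriers and $B$ vectors per agent is shown to miss the exact solution on almost every input unless $(r+1)B(d+1)>k/83$. Conversely, for all $r\ge2$ and $d\ge0$, a new method computes the $k$-th cCG iterate, in the absence of breakdown, with $B=O\big(\min(p,r,d+1)\,(1+\frac{k}{r(d+1)})\big)$. For a fixed number of agents the lower bound is therefore sharp up to a constant: barriers, memory and delay can all be $O(n^{1/3})$, and they cannot all be $o(n^{1/3})$. In the variant where barriers are needed only for inner products, the bounds match for every $p\ge1$.
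\end{abstract}

\section{Introduction}

Agents that share a computation must stop from time to time to exchange what they have found. In iterative linear algebra these synchronization barriers can cost more than the arithmetic, and much effort has gone into making them rare.

In the cooperative conjugate gradient (\cCG) method of Bhaya, Bliman, Niedu and Pazos \cite{BBNP}, each of $p$ agents keeps its own estimate of the solution of $Ax=b$ and performs one product with $A$ per iteration. The method is O'Leary's block \CG\ \cite{OL} applied to a single right-hand side, a use that has recently attracted new attention \cite{CHLZ,XR}. It generically ends after $n/p$ iterations. The implementation in \cite{BBNP} stores a few vectors per agent and has two barriers in every iteration.

Known ways of relaxing synchronization pay in memory or in additional products. The $s$-step methods \cite{CGe,Mou} synchronize once every $s$ iterations and store order $s$ vectors per Krylov sequence. Deep pipelined methods \cite{GAMV,CCV} let inner products arrive $s$ iterations late, also with order $s$ vectors. In Coppersmith's block Wiedemann method \cite{Cop} the sequences are generated independently, and the solution is assembled in a second pass, which stored checkpoints can shorten.

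The lower bounds that we know do not say whether such payments are necessary. Bounds on the number of products \cite{NY,BHSW,DEM} leave communication and memory free. Bounds on synchronization and data movement \cite{SCKD,ERPRS} concern a prescribed dependency graph, so they do not apply to a method that uses different recurrences.

This paper treats all methods built from the three operations of \CG\ (products with $A$, linear combinations and inner products), starting from the initial residuals and working in exact arithmetic. Let $n=kp$ and $p\ge2$. We prove that a method which generically solves the system with $r$ barriers, $B$ vectors per agent and a \emph{delay} of $d$ rounds beyond the $k$ rounds of \cCG\ must satisfy
\begin{equation}\label{law}
(r+1)\,B\,(d+1)>k/83 .
\end{equation}
Thus, at its speed and memory, \cCG\ has the least possible number of barriers in this class, up to a constant factor. We also construct a method that attains \eqref{law} up to a constant factor whenever one of $p$, $r$, $d$ is bounded and $r\ge2$. For fixed $p$, the gains from memory and from delay multiply: the agents can stay silent for order $B(d+1)$ rounds at a time.

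Section \ref{se2} recalls \cCG\ and defines the class of methods. Section \ref{se3} states and proves the lower bound, and Section \ref{se4} presents the new method. Section \ref{se5} compares the two results, and Section \ref{se6} describes what remains open.

\paragraph{Notation}
An \emph{input} is a pair $(A,R_0)$, where $A\in\R^{n\times n}$ is symmetric positive definite and the columns of $R_0\in\R^{n\times p}$ are the residuals $AX_0e_j-b$ of the initial estimates $X_0e_j$. Let $\Lambda=\R^p[z]$, and let $\Lambda_t$ be its subspace of degree at most $t$. A polynomial $f=\sum_s f_sz^s\in\Lambda$ represents the vector $\hat f=\sum_sA^sR_0f_s$, and it is called a \emph{relation} if $\hat f=0$. In terms of the symmetric \emph{moments} $m_s=R_0\T A^sR_0$,
\[
\ip fg\doteq\hat f\T\hat g=\sum_{s,s'}f_s\T m_{s+s'}\,g_{s'},\qquad \ip{zf}g=\ip f{zg}.
\]
The backward shift is $wf\doteq(f-f(0))/z$. A \emph{block} is a matrix with columns in $\Lambda$. The notation extends to blocks column by column, and a block lies in a subspace when all its columns do. All dimensions are taken over $\R$, and the constants in $O(\cdot)$ are absolute unless $p$ is said to be fixed.

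\section{The Cooperative Conjugate Gradient Method and Its Competitors}
\label{se2}

Starting from $D_0=R_0$, the \cCG\ method updates estimates and directions by
\[
X_{i+1}=X_i+D_i\alpha_i\T,\qquad D_{i+1}=R_{i+1}+D_i\beta_i\T .
\]
Here $R_i$ holds the residuals of $X_i$, and the $p\times p$ matrices $\alpha_i,\beta_i$ enforce $D_i\T R_{i+1}=0$ and $D_i\T AD_{i+1}=0$. Fix $k\ge1$, and call an input \emph{regular} if $[R_0\ AR_0\ \cdots\ A^{k-1}R_0]$ has rank $kp$. Only the following known property will be needed.

\begin{thm}[Properties of \cCG\ \cite{OL,BBNP}]\label{thcCG}
On a regular input, \cCG\ performs $k$ iterations without breakdown, and $X_k=X_0+\hat\xi$, where $\xi$ is the unique $p\times p$ block in $\Lambda_{k-1}$ such that $I+z\xi$ is orthogonal to $\Lambda_{k-1}$. If $n=kp$, every column of $X_k$ equals $A^{-1}b$.
\end{thm}

A \emph{cooperative method} starts with the columns of $R_0$ in a shared memory and obeys these rules.
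\begin{itemize}
\item In each \emph{round}, each agent applies $A$ to at most one vector. It may also form any number of linear combinations and inner products of its private vectors and the shared vectors.
\item Between two rounds, any agent may call a \emph{barrier}. All vectors and scalars are then pooled, any linear combinations and inner products may be formed, and the results are redistributed. The shared memory is written only at barriers, and no other information passes between agents.
\item Every decision, including the choice of coefficients, is an arbitrary Borel function of the inner products known to the agent that takes it. Storing scalars and computing with them is free.
\item At most $Bp$ vectors, shared or private, are stored at any time, where $B$ is a positive integer.
\item At the end, agent $j$ returns the estimate $X_0e_j+\hat y_j$, where $\hat y_j$ is one of its vectors.
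\end{itemize}
Any exchange thus counts as a barrier, and several exchanges between the same two rounds count as one. Each vector carries the polynomial in $\Lambda$ that records how it was formed.

A \emph{row-partitioned method} obeys the same rules with two changes: every operation has access to all stored vectors, but the value of an inner product can be used only from the next barrier on. This is the usual setting of $s$-step methods, in which a barrier is a global reduction. It is meaningful already for $p=1$.

\section{Statement and Proof of the Lower Bound}
\label{se3}

\begin{thm}[Lower bound]\label{thLow}
Consider a cooperative method with $p\ge2$, or a row-partitioned method with $p\ge1$, that uses at most $k+d$ rounds, $r$ barriers and $Bp$ vectors, where $d,r\ge0$ and
\begin{equation}\label{hyp}
83\,(r+1)\,B\,(d+1)\le k .
\end{equation}
\begin{itemize}
\item[(i)] If $n=kp$, then for almost every input none of the returned estimates equals $A^{-1}b$.
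\item[(ii)] For every $n\ge kp$ there is a regular input on which $X_k$ is exact and none of the returned estimates is.
\item[(iii)] If $n\ge(k+d+1)p$, then for almost every input no agent $j$ returns $X_ke_j$.
\end{itemize}
\end{thm}

By (ii), the error of such a method is not bounded by any multiple of the error of $X_k$. By Fubini's theorem, (i) and (iii) also hold almost surely for randomized methods.

The case of two agents and no delay gives an informal guide to the proof. To finish on time, the memory must be within a few products of a vector orthogonal to nearly everything computed so far. This property can be lost but not regained, so it must hold throughout the run. During a silence of $\ell$ rounds each agent learns the inner products within its own sequence, but order $\ell$ inner products between the two sequences remain unknown to both. Orthogonality then imposes order $\ell$ unforeseen conditions, and only $O(B)$ coefficients are available to meet them.

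\subsection{Genericity}

Let $\cO$ be the set of sequences $(m_0,\dots,m_{2k-1})$ of symmetric $p\times p$ matrices for which both block Hankel matrices $(m_{i+j})_{0\le i,j<k}$ and $(m_{i+j+1})_{0\le i,j<k}$ are positive definite. This set is open, and it contains the sequence $m_s=I/(s+1)$.

\begin{lem}[Moments]\label{leMom}
Let $n\ge kp$. Almost every input is regular, and the moment map sends the regular inputs onto $\cO$. A Borel subset of $\cO$ is null if and only if its preimage is null.
\end{lem}

\begin{proof}
The moments of a regular input lie in $\cO$. Conversely, given a point of $\cO$, use the first Hankel matrix as an inner product on $\Lambda_{k-1}$. Let $A$ be the operator representing the second Hankel form, and let $R_0$ consist of the constants $e_1,\dots,e_p$. Then $Af=zf$ on $\Lambda_{k-2}$, so this input is regular and has the given moments. For $n>kp$, pad $A$ with an identity block and $R_0$ with zero rows. Regularity is the nonvanishing of a polynomial, so it holds almost everywhere.

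By Sard's theorem, almost every point of $\cO$ is the image of a point where the moment map is a submersion. A set of positive measure has such a point among its density points, so its preimage has positive measure. Being polynomial, the map is then a submersion almost everywhere, so preimages of null sets are null.
\end{proof}

\begin{lem}[Adaptive observations]\label{leObs}
Let $x$ be a random vector with a density. Observe finitely many linear forms of $x$, each chosen as a Borel function of the values observed before. Let $\mathcal A$ be the affine subspace defined by the observed values.
\begin{itemize}
\item[(a)] Almost surely, the conditional law of $x$ has a density on $\mathcal A$.
\item[(b)] Let a finite-dimensional space $H$ and a vector-valued bilinear map $E(\rho,x)$, $\rho\in H$, be determined by the observed values. Almost surely, there is no nonzero $\rho\in H$ such that $E(\rho,x)=0$ and $E(\rho,\cdot)$ has rank at least $\dim H$ on the direction space of $\mathcal A$.
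\end{itemize}
\end{lem}

\begin{proof}
If $x$ is standard Gaussian, induction on the number of observations shows that the conditional law is a nondegenerate Gaussian on $\mathcal A$. Any other density can be written as a density with respect to the Gaussian law, which gives (a). In (b), the offending pairs $(\rho,x)$ with $\rho$ on a unit sphere and $x\in\mathcal A$ form a semialgebraic set of dimension at most $(\dim H-1)+(\dim\mathcal A-\dim H)$. Its projection on $\mathcal A$ is therefore null.
\end{proof}

Until the proof of Theorem \ref{thLow}, assume \eqref{hyp}, let $n=kp$, and draw the input with an everywhere positive density. Lemma \ref{leObs} applies to the input, with products as observations. By Lemma \ref{leMom} it also applies to $(m_0,\dots,m_{2k-1})$, with inner products as observations.

List the products one at a time, counting an idle agent as multiplying $0$. At any moment let $V$ be the span of the polynomials multiplied so far, and put $U=\Lambda_0+zV$. Every polynomial formed so far lies in $U$. Hence $wU=V\subset U$, and $V$ has codimension $p$ in $U$. The next lemma is a form of the standard fact that a matrix remains generic away from the vectors it has been applied to \cite{NY,BHSW}.

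\begin{lem}[New products]\label{leNew}
Almost surely, $U$ contains no nonzero relation as long as $\dim U\le n$. Suppose that $\dim U<n$ and that the next polynomial $v$ to be multiplied satisfies $zv\notin U$. Then, given $R_0$, the earlier products and the numbers $\ip{zv}u$ for $u\in U$, the law of $\ip{zv}{zv}$ has no atom.
\end{lem}

\begin{proof}
Argue by induction, starting from $U=\Lambda_0$. Since $v\notin V$, the component $v'$ of $\hat v$ orthogonal to $\hat V$ is nonzero. For $\eta\in\hat U^\perp$, adding $\eta {v'}\T+v'\eta\T$ to $A$ changes none of the given data, and it adds $\|v'\|^2\eta$ to $A\hat v$. By Lemma \ref{leObs}(a), the component of $A\hat v$ in $\hat U^\perp\ne\{0\}$ has a conditional density. It is thus almost surely nonzero, and its norm has no atom.
\end{proof}

\subsection{A potential that can hardly increase}

Put $h=d+1$ and $\tau=k-3h$. For a subspace $\cM\subset U$ define
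\[
F=\Lambda_0+\sum_{s=0}^{4h}z^s\cM,\qquad
\Theta=\{g\in\Lambda:\ z^{4h}g\in U\},\qquad
\Phi=\dim\{\rho\in F:\ \ip\rho g=0\ \text{ for all }g\in\Theta\}.
\]
Let $\cM_t$ be the span of the polynomials stored at the end of round $t$, before any barrier that follows it. Let $U_t,F_t,\Theta_t,\Phi_t$ be the corresponding objects. For $t\le\tau$ they depend only on $m_0,\dots,m_{2t}$.

Let $\Delta_t$ be the codimension of $U_t$ in $\Lambda_t$. It counts the wasted products, and it is nondecreasing in $t$. For $t\ge4h$,
\begin{equation}\label{dims}
F_t\subset\Lambda_{t+4h},\qquad \dim F_t\le6Bph,\qquad
\Theta_t\subset\Lambda_{t-4h}\ \text{ with codimension at most }\Delta_t .
\end{equation}

\begin{lem}[Final value]\label{leEnd}
Almost surely, if $F_\tau$ contains a nonzero relation, then $\Delta_\tau\le2ph$ and $\Phi_\tau>5ph$.
\end{lem}

\begin{proof}
\mbox{}

\noindent$\bullet$ Multiplying a basis of a complement of $V$ in $U$ replaces $U$ by $U+zU$ and raises its dimension by $p$. Doing so $4h$ times from $U_\tau$ gives a space that contains $F_\tau$ and has dimension $p(\tau+1+4h)-\Delta_\tau$. By Lemma \ref{leNew}, this dimension must exceed $kp$. Hence $\Delta_\tau<p(h+1)\le2ph$.

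\noindent$\bullet$ Observe $m_0,\dots,m_{2\tau}$. This fixes the space $H=\{\rho\in F_\tau:\rho\perp\Theta_\tau\}$, which contains every relation in $F_\tau$. A nonzero relation $\rho\in F_\tau$ has degree $\nu\le\tau+4h\le2\tau$ and is orthogonal to all of $\Lambda$. In particular,
\[
m_i\rho_\nu+m_{i-1}\rho_{\nu-1}+\dots+m_{i-\nu}\rho_0=0,\qquad 2\tau<i\le2k-1 .
\]
The map $m\mapsto m\rho_\nu$ sends the symmetric matrices onto $\R^p$. This triangular system therefore has rank $p(6h-1)\ge5ph$ in the unobserved moments. If $\dim H\le5ph$, then Lemma \ref{leObs}(b), applied to $H\cap\Lambda_\nu$ for each $\nu$, excludes such a $\rho$.
\end{proof}

\begin{lem}[Near monotonicity]\label{leMon}
Almost surely, $\Phi_\tau\le\Phi_t+\Delta_\tau$ for all $t$ with $4h\le t\le\tau$.
\end{lem}

\begin{proof}
Discarding vectors cannot increase $\Phi$, so it suffices to follow the products. Multiplying $v\in\cM$ gives $\cM'=\cM+\R zv$, $U'=U+\R zv$ and $F'=F+\R z^{4h+1}v$. The dimension of $\Theta$ grows by $0$ or $1$. If $\Theta'=\Theta$, then $\Phi'\le\Phi+1$.

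Otherwise $zv\notin U$ and $\Theta'=\Theta+\R g$, where $z^{4h}g=zv+u$ for some $u\in U$. Let $P$ be the matrix of the pairing between $F$ and $\Theta$, so that $\Phi=\dim F-\operatorname{rank}P$. The pairing between $F'$ and $\Theta'$ is represented by $P$ bordered with a row for $z^{4h+1}v$ and a column for $g$. The corner entry is
\[
\ip{z^{4h+1}v}g=\ip{zv}{zv}+\ip{zv}u .
\]
Since $U$ and $U'$ are invariant under $w$, we have $z^s\Theta\subset U$ and $z^s\Theta'\subset U'$ for $0\le s\le4h$. Moving powers of $z$ across the pairing shows that every other entry is a sum of inner products between $U$ and $U'$. Now border a maximal nonsingular submatrix of $P$. The resulting determinant is a nonconstant affine function of $\ip{zv}{zv}$, so it is almost surely nonzero by Lemma \ref{leNew}. The rank thus increases, and $\Phi'\le\Phi$.

There are $p(\tau-t)$ products in rounds $t+1,\dots,\tau$, and $\dim\Theta_\tau-\dim\Theta_t\ge p(\tau-t)-\Delta_\tau$ by \eqref{dims}. Hence at most $\Delta_\tau$ of these products leave $\Theta$ unchanged.
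\end{proof}

\subsection{The effect of a long silence}

\begin{lem}[Silence]\label{leSil}
Let $L=40Bh$ and $2L\le t\le\tau$. Almost surely, if $\Delta_t\le2ph$ and no barrier separates any two of the rounds $t-2L+1,\dots,t$, then $\Phi_t\le2ph$.
\end{lem}

\begin{proof}
Put $t'=t-2L$. We first treat cooperative methods.

\noindent$\bullet$ [Observations]. Observe $m_0,\dots,m_{2t'}$. Then let each agent in turn run to the end of round $t$ as though no barrier were called, and observe the inner products it computes. On the event in the statement this is the true run, and the observations fix $F_t$, $\Theta_t$ and $\Delta_t$. Let $U^j$ be spanned by $U_{t'}$ and the $2L$ new products of agent $j$. Then
\[
wU^j\subset U^j,\qquad \dim(U^j/U_{t'})\le2L,\qquad U_t=U^1+\dots+U^p,
\]
and each inner product computed by agent $j$ pairs two elements of $U^j$.

\noindent$\bullet$ [One sequence per agent]. Let $\cR=\R[w]/(w^L)$. For $f\in\Lambda_a$, record its top $L$ coefficients as
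\[
f^{[a]}=\sum_{0\le i<L}f_{a-i}\,w^i\in\cR^p .
\]
The image of $U^j$ under $f\mapsto f^{[t]}$ is an $\cR$-submodule of $\cR^p$, hence a direct sum of cyclic modules. Suppose that it had two nonzero summands. It would then contain two independent elements killed by $w$. So $U^j$ would contain two polynomials of degree $t-L+1=t'+L+1$ with independent leading coefficients. Their images under $w^0,\dots,w^L$ would be $2L+2$ elements of $U^j$ independent modulo $\Lambda_{t'}$, which is impossible.

The image is therefore $\cR\theta_j$ for some $\theta_j\in\cR^p$. The module $\sum_j\cR\theta_j$ has codimension at most $\Delta_t\le2ph$ in $\cR^p$.

\noindent$\bullet$ [Unobserved moments]. Let $\mathcal S$ be the space of symmetric $p\times p$ matrices over $\cR$, and write $x\odot y=(xy\T+yx\T)/2$. Add a real symmetric matrix $\mu_i$ to $m_{2t-i}$ for each $0\le i<L$. These perturbations correspond bijectively to the real linear forms $\mu(\sum_iS_iw^i)=\sum_i\operatorname{tr}(\mu_iS_i)$ on $\mathcal S$. For $f\in\Lambda_a$ and $g\in\Lambda_{2t-a}$, the number $\ip fg$ changes by $\mu(f^{[a]}\odot g^{[2t-a]})$. Hence no observed value changes if $\mu$ vanishes on
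\[
\cQ=\sum_{j=1}^p\cR\,\theta_j\theta_j\T .
\]

\noindent$\bullet$ [A dimension count]. We claim that, for every $u\in\cR^p$ with nonzero constant term,
\begin{equation}\label{ker}
\dim\{y\in\cR^p:\ u\odot y\in\cQ\}\le L+4ph .
\end{equation}
After a change of basis of $\cR^p$ we may take $u=e_p$. Let $\pi$ delete the last coordinate of a vector, and let $\Pi$ delete the last row and column of a matrix. The map $y\mapsto u\odot y$ is injective with image $\ker\Pi$. So the left side of \eqref{ker} equals $\dim\cQ-\dim\Pi\cQ$, which is at most $pL-\dim\Pi\cQ$.

Apply row operations and column permutations to the $(p-1)\times p$ matrix $[\pi\theta_1\ \cdots\ \pi\theta_p]$, always pivoting on a remaining entry of least order in $w$. These operations only change the basis and renumber the agents. The matrix becomes upper triangular with diagonal entries $w^{a_i}$, $0\le a_i\le L$, and its $i$-th row is divisible by $w^{a_i}$. Its columns then generate $\bigoplus_iw^{a_i}\cR$, so $\sum_ia_i\le2ph$. The $(i,i)$ entry of $(\pi\theta_j)(\pi\theta_j)\T$ is $0$ for $j<i$ and $w^{2a_i}$ for $j=i$. Adding these generators one by one gives
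\[
\dim\Pi\cQ\ge\sum_{i=1}^{p-1}(L-2a_i)\ge(p-1)L-4ph ,
\]
which proves \eqref{ker}.

\noindent$\bullet$ [Conclusion]. Let $\rho\in F_t$ have degree greater than $t-4h$. Then $\rho^{[t+4h]}=w^au$, where $a<8h$ and $u$ has nonzero constant term. For $g\in\Theta_t$, the perturbation $\mu$ changes $\ip\rho g$ by $\mu(u\odot w^ag^{[t-4h]})$. By \eqref{dims}, the elements $w^ag^{[t-4h]}$ fill a space of dimension at least $pL-2ph-8ph$. By \eqref{ker}, on the forms $\mu$ that vanish on $\cQ$, the equations $\ip\rho g=0$ for $g\in\Theta_t$ have rank at least
\[
(p-1)L-14ph\ \ge\ 20Bph-14ph\ \ge\ 6Bph\ \ge\ \dim F_t .
\]
By Lemma \ref{leObs}(b), almost surely no such $\rho$ is orthogonal to $\Theta_t$. Every $\rho$ counted by $\Phi_t$ therefore lies in $\Lambda_{t-4h}$. The form $\ip\cdot\cdot$ is positive definite on that space, so $\Phi_t$ is at most the codimension of $\Theta_t$ in it. This is at most $2ph$.

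For a row-partitioned method, $m_0,\dots,m_{2t'}$ alone fix the run up to the end of round $t$. The last step then applies with $\cQ=0$, and the rank is at least $pL-10ph\ge6Bph$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thLow}]
We first show that, for $n=kp$, almost surely $F_\tau$ contains no nonzero relation. By \eqref{hyp}, $\tau\ge2L(r+1)$. So among the first $\tau$ rounds there are $2L$ consecutive ones that no barrier separates. Let $t$ be the last of them. If $F_\tau$ contained a nonzero relation, Lemmas \ref{leEnd} and \ref{leMon} would give $\Delta_t\le\Delta_\tau\le2ph$ and $\Phi_t>3ph$, contradicting Lemma \ref{leSil}.

\noindent$\bullet$ [Part (i)]. At most $4h-1$ rounds follow round $\tau$, so $y_j\in\sum_{s<4h}z^s\cM_\tau$ and $e_j+zy_j\in F_\tau$. If the estimate of agent $j$ is exact, this nonzero polynomial is a relation.

\noindent$\bullet$ [Part (ii)]. Padding an input of size $kp$ as in Lemma \ref{leMom} changes no inner product. A method in dimension $n$ thus induces one in dimension $kp$, to which (i) applies.

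\noindent$\bullet$ [Part (iii)]. Both $F_\tau$ and $\xi$ are functions of a point of $\cO$. In dimension $kp$, the columns of $I+z\xi$ are relations. By the first paragraph and Lemma \ref{leMom}, the points of $\cO$ at which one of these columns lies in $F_\tau$ form a null set, and so do the corresponding inputs in dimension $n$. Lemma \ref{leMom}, with $k+d+1$ in place of $k$, also shows that almost every input has no nonzero relation in $\Lambda_{k+d}$. For such an input, returning $X_ke_j$ forces $y_j=\xi e_j$, and hence $(I+z\xi)e_j\in F_\tau$.
\end{proof}

\section{Statement and Analysis of a Lagged Cooperative Method}
\label{se4}

\begin{thm}[Properties of \lcCG]\label{thUp}
Let $p\ge1$ and let $1\le\sigma\le\ell\le k$ be integers. On every regular input, the cooperative method \lcCG\ of Algorithm \ref{algo} returns $X_k$ using
\[
k+2\sigma-2\ \text{ rounds},\qquad \lceil k/\ell\rceil+1\ \text{ barriers},\qquad B=O\big(\min(p,\sigma)\,\ell/\sigma\big).
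\]
The memory is $B=O(\ell/\sigma)$ if $\ell=k$, or if the method is run as a row-partitioned method.
\end{thm}

The method runs the Lanczos recurrence with a lag of order $\ell$, so that its coefficients are known before they are needed. The lagged basis is that of pipelined Krylov methods \cite{GAMV,CCV}. The final Horner pass over stored checkpoints follows Paterson and Stockmeyer \cite{PS} and the last stage of block Wiedemann. Two further ingredients are needed. The lag must be undone in only $\sigma$ rounds from $O(\ell/\sigma)$ stored blocks, and the agents must follow a recurrence with matrix coefficients without exchanging vectors.

\subsection{Undoing the lag}

On a regular input, the monic $p\times p$ blocks $Q_i$ of degree $i$ orthogonal to $\Lambda_{i-1}$ exist for $0\le i\le k$. They satisfy the block Lanczos recurrence
\begin{equation}\label{lanc}
Q_{i+1}=zQ_i-Q_i\gamma_i-Q_{i-1}\delta_i,\qquad Q_0=I,\quad Q_{-1}=0,
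\end{equation}
with $\gamma_i=\ip{Q_i}{Q_i}^{-1}\ip{Q_i}{zQ_i}$ and $\delta_i=\ip{Q_{i-1}}{Q_{i-1}}^{-1}\ip{Q_i}{Q_i}$. Thus $\gamma_i$ depends on $m_0,\dots,m_{2i+1}$, and $\delta_i$ depends on $m_0,\dots,m_{2i}$ and is invertible for $1\le i<k$. Set $\gamma_i=0$ for $i<0$ and $\delta_i=0$ for $i\le0$.

Let $\lambda=\min(2\ell,k)$ and $N=k-\lambda$. The lagged blocks are $Z_t=z^tI$ for $0\le t\le\lambda$ and $Z_t=z^\lambda Q_{t-\lambda}$ for $\lambda\le t\le k$. With $Z_{-1}=0$, they satisfy
\begin{equation}\label{lag}
Z_{t+1}=zZ_t-Z_t\gamma_{t-\lambda}-Z_{t-1}\delta_{t-\lambda}.
\end{equation}
Define $p\times2p$ matrix polynomials $Y_i(\zeta)=\sum_jY_{i,j}\zeta^j$ by
\[
Y_{-1}=[0\ \ I],\qquad Y_0=[I\ \ 0],\qquad \delta_{i+1}Y_{i+1}=(\zeta I-\gamma_i)Y_i-Y_{i-1}\quad(0\le i<N),
\]
and put $W_j=\sum_{0\le i<N}Z_{\lambda+i}Y_{i,j}$. The \emph{retained blocks} are
\[
Z_t\quad(t=0,\sigma,2\sigma,\dots;\ t<\lambda)
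\]
and, if $N\ge1$, also $Z_k$, $Z_{k-1}$ and
\[
W_j\quad(j=\lambda,\lambda-\sigma,\lambda-2\sigma,\dots;\ j\ge0).
\]
They have $O(p\ell/\sigma)$ columns in all. Each is a combination of the $Z_t$ in which the coefficient of $Z_t$ depends only on moments of index at most $2(t-\lambda)$. They can therefore be accumulated during the run.

\begin{lem}[Recovery of the iterate]\label{leRec}
Let $\mathcal W$ be the span of the columns of the retained blocks. Then $\xi$ lies in $\cV=\sum_{0\le s<\sigma}z^s\mathcal W$.
\end{lem}

\begin{proof}
The retained $Z_t$ with $t<\lambda$ give $\Lambda_{\lambda-1}\subset\cV$, which settles the case $N=0$. For $N\ge1$ put
\[
G(z)=[Q_N\ \ Q_{N-1}],\qquad
\Omega(\zeta)=\begin{bmatrix}Y_{N-1}\\-\delta_NY_N\end{bmatrix}=\sum_j\Omega_j\zeta^j,\qquad
K(z,\zeta)=\sum_{i=0}^{N-1}Q_i(z)Y_i(\zeta).
\]
Then $z^\lambda G=[Z_k\ \ Z_{k-1}]$ and $z^\lambda K=\sum_jW_j\zeta^j$. The recurrences for $Q_i$ and $Y_i$ telescope, as in the Christoffel--Darboux formula, to
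\begin{equation}\label{CD}
(z-\zeta)K(z,\zeta)=G(z)\Omega(\zeta)-Y_{-1}.
\end{equation}
Comparing coefficients of $\zeta^j$ for $j\ge1$ gives $W_{j-1}=zW_j-[Z_k\ \ Z_{k-1}]\,\Omega_j$. Descending at most $\sigma-1$ steps from a retained index shows that $W_0,\dots,W_\lambda$ all lie in $\cV$.

The matrix $\Omega$ is a product of invertible constant matrices and of the transfer matrices of the recurrence for $Y_i$, whose determinants are nonzero constants. So $\Omega^{-1}$ is a polynomial in $\zeta$. Setting $z=\zeta$ in \eqref{CD} gives $Y_{-1}=G(\zeta)\Omega(\zeta)$, and therefore
\[
K(z,\zeta)\,\Omega(\zeta)^{-1}=\frac{G(z)-G(\zeta)}{z-\zeta}=\sum_{j\ge0}\zeta^j\,w^{j+1}G .
\]
Hence $z^\lambda w^jG$ is a combination of $W_0,\dots,W_{j-1}$, and it lies in $\cV$ for $1\le j\le\lambda+1$. Modulo $\Lambda_{\lambda-1}$, this block equals $z^{\lambda-j}G$ when $j\le\lambda$, and it equals $wG$ when $j=\lambda+1$. So $wG,G,zG,\dots,z^{\lambda-1}G$ all lie in $\cV$.

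By \eqref{lanc}, $Q_k$ is a combination of $G,zG,\dots,z^\lambda G$, so $wQ_k$ lies in $\cV$. Finally, Theorem \ref{thcCG} gives $I+z\xi=Q_k\Gamma$ for a constant matrix $\Gamma$, and thus $\xi=(wQ_k)\Gamma$.
\end{proof}

\subsection{Following the recurrence in silence}

Recurrence \eqref{lag} mixes the columns at every step. The next lemma replaces it, between two barriers, by $p$ separate Horner schemes.

\begin{lem}[Separation of the agents]\label{leSep}
Let $0\le a<a'\le k$. There are monic blocks $H_t$ of degree $t$, for $a\le t\le a'$, and constant matrices $J_t$, such that $H_a=Z_a$, $H_{a'}=Z_{a'}$ and
\begin{equation}\label{horner}
H_{t+1}=zH_t+[Z_a\ \ Z_{a-1}]\,J_t\qquad(a\le t<a').
\end{equation}
Each of $Z_a,\dots,Z_{a'}$ is a combination of $Z_{a-1},H_a,\dots,H_{a'}$. The $J_t$ and the coefficients of these combinations depend only on the coefficients of \eqref{lag} for $a\le t<a'$.
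\end{lem}

\begin{proof}
Define $2p\times p$ matrix polynomials $C_t$ by recurrence \eqref{lag}, starting from $C_{a-1}=[0\ \ I]\T$ and $C_a=[I\ \ 0]\T$. Then $Z_t=[Z_a\ \ Z_{a-1}]\,C_t$. For $t\ge a$, the polynomial $C_t$ has degree $t-a$ and leading coefficient $C_a$. Put $H_t=[Z_a\ \ Z_{a-1}]\,(w^{a'-t}C_{a'})$. This gives \eqref{horner}, with $J_t$ the coefficient of $z^{a'-t-1}$ in $C_{a'}$.

The span of the columns of $C_{a-1},\dots,C_{a'}$ has dimension at most $(a'-a+2)p$. It is invariant under $w$, by induction from $wC_{a-1}=wC_a=0$ and
\[
wC_{t+1}=C_t-(wC_t)\gamma_{t-\lambda}-(wC_{t-1})\delta_{t-\lambda}.
\]
It therefore contains the columns of $C_{a-1}$ and of $w^{a'-t}C_{a'}$ for $a\le t\le a'$. These $(a'-a+2)p$ columns are independent, as their degrees and leading coefficients show. So they form a basis of the span.
\end{proof}

In \eqref{horner}, column $j$ of $H_{t+1}$ requires only column $j$ of $H_t$ and the shared blocks $Z_a,Z_{a-1}$. Moreover, any prescribed combination of the columns of $Z_a,\dots,Z_{a'}$ is a combination of shared vectors plus $p$ \emph{shares}. The $j$-th share is a known combination of the vectors $H_te_j$, so agent $j$ can form it alone.

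Let $q=\lceil k/\ell\rceil$, $t_0=0$, and $t_c=k-(q-c)\ell$ for $1\le c\le q$. Let $\mathcal I_0=\{0\}$. For $c\ge1$, let $\mathcal I_c$ consist of $t_c$ and the numbers $t_{c-1},t_{c-1}+\sigma,t_{c-1}+2\sigma,\dots$ below it. The blocks $H_t$ with $t\in\mathcal I_c$ are the \emph{checkpoints} of phase $c$.

\begin{algorithm}[ht]
\caption{\tt lagged cooperative Conjugate Gradient (lcCG) algorithm}
\label{algo}
\begin{algorithmic}[1]
\State share $H_0=Z_0=I$ \Comment{this block represents $R_0$}
\For{$c=1,\dots,q$}
\State agent $j$: compute $H_te_j$ for $t_{c-1}<t\le t_c$ by \eqref{horner}, with $a=t_{c-1}$ and $a'=t_c$
\State agent $j$: meanwhile record $\ip{H_i}{H_te_j}$ for $i\in\mathcal I_{c-1}$ and $t_{c-1}\le t\le t_c$\label{lnip}
\State agent $j$: keep column $j$ of the new checkpoints, and shares of $Z_{t_c-1}$ and the retained blocks
\State \textbf{barrier}: add up the shares, replace the old checkpoints by the new ones, update the moments
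\EndFor
\State agent $j$: record $\ip{H_i}{z^sZ_ke_j}$ for $i\in\mathcal I_q$ and $0\le s<\sigma$\label{lnend} \Comment{$\sigma-1$ rounds}
\State \textbf{barrier}: update the moments and write $\xi=\sum_{s<\sigma}z^sS_s$ with $S_s$ in $\mathcal W$\label{lnxi}
\State agent $j$: evaluate $\hat\xi e_j$ by Horner's rule and return $X_0e_j+\hat\xi e_j$ \Comment{$\sigma-1$ rounds}
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thUp}]
\mbox{}

\noindent$\bullet$ [The coefficients are known in time]. We show by induction that the moments of index at most $t_{c-1}+t_c$ are known after barrier $c$. Phase $c$ needs only the moments of index at most $2(t_c-\lambda)$. It needs none if $c=1$ or $\lambda=k$. Otherwise $2(t_c-\lambda)=2t_{c-1}-2\ell\le t_{c-2}+t_{c-1}$, so the required moments are known.

Since the blocks are monic, $\ip{H_i}{H_t}$ equals $m_{i+t}$ plus a known linear function of earlier moments. The sums $i+t$ in line \ref{lnip} cover $[0,t_1]$ when $c=1$. For $c\ge2$ they cover $[t_{c-2}+t_{c-1},\,t_{c-1}+t_c]$, because the gaps of $\mathcal I_{c-1}$ are at most $\sigma\le\ell$. This completes the induction.

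\noindent$\bullet$ [The output]. In the same way, line \ref{lnend} supplies the moments up to index $2k$. These determine $\xi$, and Lemma \ref{leRec} justifies line \ref{lnxi}. The columns of the $S_s$ are formed one at a time, as Horner's rule needs them. The output is $X_k$, and the counts of rounds and barriers can be read from the algorithm.

\noindent$\bullet$ [Memory]. The checkpoints, the running sums of the retained blocks and $Z_a,Z_{a-1}$ take $O(p\ell/\sigma)$ vectors in all. An agent can accumulate its shares in $O(p\ell/\sigma)$ private vectors. Alternatively, it can keep its at most $\ell+1$ vectors $H_te_j$ until the barrier. The better choice gives $B=O(\min(p,\sigma)\ell/\sigma)$.

If $\ell=k$, then $N=0$, $q=1$ and $H_t=Z_t$. The retained blocks are then checkpoints, and no shares are needed. Finally, inner products are used only at barriers, so \lcCG\ is also a row-partitioned method. In that setting each contribution is added directly to its running sum, and again no shares are stored.
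\end{proof}

\section{Computational complexity}
\label{se5}

Let $B^*$ be the least $B$ for which some method with at most $k+d$ rounds and $r$ barriers returns $X_k$ on every regular input.

\begin{cor}[Optimal memory]\label{coOpt}
There are absolute constants $c,C>0$ with the following property. For $n\ge kp$, $p\ge2$, $r\ge2$ and $d\ge0$, cooperative methods satisfy
\[
c\Big(1+\frac k{r(d+1)}\Big)\ \le\ B^*\ \le\ C\,\min(p,r,d+1)\Big(1+\frac k{r(d+1)}\Big).
\]
For row-partitioned methods the same bounds hold for all $p\ge1$, without the factor $\min(p,r,d+1)$.
\end{cor}

\begin{proof}
The lower bound follows from Theorem \ref{thLow}(ii) and $B^*\ge1$. For the upper bound, apply Theorem \ref{thUp} with $\ell=\lceil k/(r-1)\rceil$ and $\sigma=\min(\ell,\lfloor d/2\rfloor+1)$. Then $\sigma\le d+1$ and $\ell/\sigma\le2+4k/(r(d+1))$. This gives the row-partitioned bound, and the cooperative bound with the factor $\min(p,d+1)$. The choice $\ell=k$, $\sigma=\min(k,\lfloor d/2\rfloor+1)$ uses two barriers and has $B=O(1+k/(d+1))$, which gives the factor $r$.
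\end{proof}

\begin{cor}[Two consequences]\label{coTwo}
Consider cooperative methods with $p\ge2$ that solve almost every system of size $n=kp$, as $k\to\infty$.
\begin{itemize}
\item With $O(1)$ vectors per agent and $k+O(1)$ rounds, $\Omega(k)$ barriers are necessary, uniformly in $p$.
\item For fixed $p$, the least possible value of $\max(r,B,d)$ is $\Theta(n^{1/3})$.
\end{itemize}
\end{cor}

\begin{proof}
Both lower bounds follow from Theorem \ref{thLow}(i). For the upper bound, take $\ell=\lceil k^{2/3}\rceil$ and $\sigma=\lceil k^{1/3}\rceil$ in Theorem \ref{thUp}.
\end{proof}

The first statement covers the choice of order $n^{2/3}$ agents recommended in \cite{BBNP}, for which it gives $\Omega(n^{1/3})$ barriers. Table \ref{tab} lists some points of the trade-off. Along the $s$-step and Wiedemann edges, $\max(r,B,d)$ is never below order $n^{1/2}$.

\begin{table}[ht]
\centering
\caption{Orders of magnitude for a fixed number of agents. In each row the product is of order $k$.}
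\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|}
\hline
Method & Barriers $r$ & Vectors per agent $B$ & $d+1$\\
\hline\hline
\cCG & $k$ & $1$ & $1$\\ \hline
\lcCG, $\sigma=1$ ($s$-step type) & $k/\ell$ & $\ell$ & $1$\\ \hline
\lcCG, $\ell=k$ (Wiedemann type) & $1$ & $k/\sigma$ & $\sigma$\\ \hline
\lcCG, general & $k/\ell$ & $\ell/\sigma$ & $\sigma$\\ \hline
\lcCG, balanced & $k^{1/3}$ & $k^{1/3}$ & $k^{1/3}$\\ \hline
\end{tabular}
\end{table}

\section{Concluding Remarks}
\label{se6}

Among methods built from the operations of \CG, the barriers of \cCG\ can be made rare only by paying in memory or delay. For a fixed number of agents, the product of the three costs determines what is possible, up to a constant factor. When $p$, $r$ and $d$ are all large, a factor $\min(p,r,d+1)$ separates the two bounds for cooperative methods. It comes from the private shares, and we do not know whether it can be removed.

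The lower bound concerns exact termination and competition with the iterate $X_k$. It says nothing about a fixed tolerance on matrices with known spectral bounds, where Chebyshev iteration needs no inner products. It also does not cover methods that read individual entries of vectors or introduce further starting vectors. The method \lcCG\ is a construction in exact arithmetic, and its scalar work has not been counted. No experiments are reported here, and the factor $z^\lambda$ can be expected to be numerically harmful. A stable method with the same trade-off remains to be found.

\end{document}
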